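# Asymptotically Bayes-Optimal Estimation of Repeated Densities: Necessary and Sufficient Training Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is to be estimated from a small sample, with the help of $n$ training densities drawn from the same unknown population. We determine how large $n$ must be for the Kullback–Leibler risk to match, to first order, that of the Bayes estimator which knows the population. We assume that the log-densities are bounded and that their covariance eigenvalues are $O(k^{-r})$ with $r>2$. The risk is averaged over sample sizes below $N$, so that the Bayes risk is $O(N^{-1+1/r})$.

We give three necessary and sufficient conditions for the minimax excess risk to be $o(N^{-1+1/r})$. For independent component scores with bounded kurtosis, the condition is $n/N^{1/r}\to\infty$. For log-concave populations, $n$ must grow faster than every power of $N$. With no distributional assumption, the condition is $(\log n)/N^{1/r}\to\infty$. These results concern completely observed training densities and need neither eigengaps nor smoothness. Under a smoothness condition, they also hold when each training subpopulation supplies only $N$ observations. The main step is a dimension-free approximation of log-concave laws by polynomial images of Gaussian vectors.

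*Keywords:* Empirical Bayes; Functional principal component analysis; Log-concave measure; Minimax regret; Stochastic localization

## 1 Introduction

When one variable is recorded in many related subpopulations, the well-sampled subpopulations carry information about the poorly sampled ones. If the subpopulation densities are independent copies of a random density, then the most that can be learned from them is the law of that random density, called the population. Someone who knew the population would estimate a new density by its posterior mean. We call this estimator the oracle, and ask how many training subpopulations are needed to match it.

Functional principal component analysis (FPCA) was applied to densities by Kneip and Utikal (2001), and to transformed densities by Petersen and Müller (2016). Sparse samples were treated by Gervini and Khanal (2019) and Steyer and Greven (2023).

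Our starting point is the work of Qiu, Dai, and Zhu (2020). They build an exponential family from the principal components of the training log-densities and fit the new sample within it. Suppose that the eigenvalues are of order $k^{-r}$ and the new sample has size $N$. Under smoothness and eigengap conditions, their Proposition S6.2 gives the maximum likelihood estimator the Kullback–Leibler (KL) rate $N^{-1+1/r}$, provided that $n\gtrsim N^{4+4/r}$ densities are completely observed. In their experiments, shrinking the fit with the first two moments of the component scores brings a further large improvement. Their theory does not cover shrinkage. It also leaves open whether the full distribution of the scores can be exploited.

This is an empirical Bayes question in the sense of Robbins (1956). For scalar parameters, nearly optimal regret is attained by hierarchical Bayes methods (Cannella et al. 2026). For function-valued parameters, Wang, Kim, and Kaelbling (2018) and Lin et al. (2026) estimate Gaussian process priors from training functions. Without normality, the difficulty is dimension. A sample of size $N$ resolves about $d=N^{1/r}$ component scores, and the oracle uses their joint law. Shape constraints appear to offer little help, since the minimax squared Hellinger rate for a log-concave density in dimension $d\ge2$ is $n^{-2/(d+1)}$ up to logarithms (Kim and Samworth 2016; Kur, Dagan, and Rakhlin 2019).

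We answer the question for three classes of populations, each with bounded log-densities and eigenvalues $O(k^{-r})$, $r>2$. For the risk averaged over sample sizes below $N$, the answer is as follows.

| Population | Minimax excess risk is $o(N^{-1+1/r})$ if and only if |
|---|---|
| Independent scores with bounded kurtosis | $n/d\to\infty$ |
| Log-concave | $\log n/\log d\to\infty$ |
| Arbitrary | $(\log n)/d\to\infty$ |

A single estimator attains all three thresholds. In the first class the scores may be skewed, multimodal, or discrete, and the eigenfunctions are unknown. Slightly more than $N^{1/r}$ training densities then give the oracle risk with its leading constant.

The second line is the principal result. Log-concavity allows dependence of every order among the scores. Nevertheless, any fixed relative accuracy costs only a power of $N$, while no single power suffices for all accuracies.

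The reason is that first-order optimality tolerates a KL error of $o(d)$ in the joint law of the new sample. At this resolution there are few log-concave laws. We show that each isotropic one is close, in normalized Wasserstein distance, to a polynomial image of a Gaussian vector, with a degree that does not depend on the dimension.

The proof of this approximation uses stochastic localization (Eldan 2013) and the bound of Guan (2024) that led to the solution of the slicing problem (Klartag and Lehec 2025). Several other ideas have precedents.

- El Alaoui, Montanari, and Sellke (2022) discretized stochastic localization to sample in normalized Wasserstein distance.
- Mikulincer and Shenfeld (2024) studied Lipschitz properties of the associated transport map.
- Bizeul and Klartag (2025) used polynomial approximation to bound the entropy of Lipschitz functions.
- Auddy and Yuan (2025) found a sample size linear in the dimension for recovering the mixing matrix in independent component analysis.
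- The aggregation step is the progressive mixture of Yang and Barron (1999), applied across subpopulations as in Baxter (1997).

Section 2 describes the model and the estimator, and Section 3 states the results. The proofs are in Sections S1–S5.

## 2 Models and Methods

### 2.1 Data Setup and Goals

For a bounded function $g$ on $[0,1]$, write $p_g=e^g/\int e^g$. A positive random density $p$ is represented by its centered logarithm $f=\log p-\int\log p$. The law $\Pi$ of $f$ in $L^2[0,1]$ is the population. The Karhunen–Loève expansion is
$$f=\mu+\sum_{k\ge1}\lambda_k^{1/2}z_k\varphi_k,\qquad \lambda_1\ge\lambda_2\ge\cdots,\tag{2.1}$$
where the $\varphi_k$ are orthonormal and the scores $z_k$ are uncorrelated with mean zero and variance one.

Let $f_0,f_1,\dots,f_n$ be independent draws from $\Pi$. The training subpopulations are *completely observed* if $f_1,\dots,f_n$ are given. They are *sampled* if we see only $N_i$ independent observations from each $p_{f_i}$, with nonrandom sizes $N_i$.

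The new subpopulation yields independent observations $X_1,X_2,\dots$ from $p_{f_0}$. An estimator $\hat p_j$ may use $X^j=(X_1,\dots,X_j)$, the training data, and independent randomization. With $D$ denoting KL divergence, its risk is
$$R_j=E\,D(p_{f_0}\,\|\,\hat p_j).$$
When $\Pi$ is known, the risk is minimized by the oracle $p_j^*=E(p_{f_0}\mid X^j)$, whose risk we denote by $R_j^*$.

Since new subpopulations differ in size, our main criterion is the average regret
$$\Delta_N(\hat p,\Pi)=\frac1N\sum_{j=0}^{N-1}(R_j-R_j^*).$$

### 2.2 List of Assumptions

Fix $r>2$ and $M\ge3$, and put
$$d=N^{1/r},\qquad \rho_N=d/N=N^{-1+1/r}.$$

**(A1)** $\|f\|_\infty\le M$ almost surely, and $\lambda_k\le Mk^{-r}$ for all $k$.

**(A2)** For some choice of eigenfunctions in (2.1), the $z_k$ are independent and $Ez_k^4\le M$.

**(A3)** Every finite-dimensional continuous linear image of $f$ has a log-concave law.

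Let $\mathcal C_{\rm all}$ be the class of populations satisfying (A1). Let $\mathcal C_{\rm ind}$ and $\mathcal C_{\rm lc}$ be the subclasses that also satisfy (A2) and (A3), respectively. For example, (A3) holds for a Gaussian process conditioned on a closed convex set of positive probability. It also holds when the scores are independent and uniform. Strong log-concavity is not required.

The next condition is used only for sampled training data. Let $e_l(x)=\sqrt2\cos(l\pi x)$.

**(A4)** $\sum_{l>J}E\langle f,e_l\rangle^2\le MJ^{1-r}$ for all $J\ge1$.

### 2.3 Proposed Estimator

Split the training subpopulations into two parts, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

*Approximating families.* For each $\varepsilon\in\{1/2,1/4,\dots\}$, put $J=\lceil d/\varepsilon\rceil$. Apply FPCA to $\check f_1,\dots,\check f_{n_1}$, where $\check f_i$ is either $f_i$ or a pilot estimate computed from the first part. Let $H$ be a $J$-dimensional subspace containing the sample mean and the first $J-1$ sample eigenfunctions. Under (A4), one may instead take $H=\operatorname{span}(e_1,\dots,e_J)$.

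Identify $H$ with $\mathbb R^J$ through an orthonormal basis. For $y\in\mathbb R^J$, let $[y]$ be the function $N^{-1/2}y$ with its values clipped to $[-M,M]$.

*Candidate priors.* A law $\Lambda$ on $\mathbb R^J$ gives a sample of size $N$ the density
$$P_\Lambda=\int p_{[y]}^{\otimes N}\,d\Lambda(y).$$
For each $\varepsilon$ and each of the three classes, Proposition S3.1 constructs a finite set $\mathcal L$ of such laws. Give every member of that set the weight $w_\Lambda=\varepsilon/(3|\mathcal L|)$. The weights sum to one.

*Shrinkage.* Take $N$ observations from each subpopulation in the second part, simulating them if its density is given. Let $Q_i$ be the mixture of the $P_\Lambda$ under the posterior weights after the first $i$ of these samples. Put
$$\hat Q=\frac1{n_2+1}\sum_{i=0}^{n_2}Q_i.$$
The estimator $\hat p_j$ is the conditional density of $X_{j+1}$ given $X^j$ under $\hat Q$. It is thus a posterior mean under a learned prior.

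## 3 Theoretical Results

The training size is measured on a different scale in each class:
$$b_{\rm ind}=\frac nd,\qquad b_{\rm lc}=\frac{\log n}{\log N},\qquad b_{\rm all}=\frac{\log n}{d}.$$

**Theorem 3.1.** *Suppose that the training subpopulations are completely observed. There are positive constants $c,C,t_0$, depending only on $(r,M)$, such that the following holds for each $\star\in\{\rm ind,lc,all\}$, each $t\ge t_0$, and all $N\ge N_0(t,r,M)$.*

*(i) If $b_\star\ge t$, the proposed estimator satisfies*
$$\sup_{\Pi\in\mathcal C_\star}\Delta_N(\hat p,\Pi)\le t^{-c}\rho_N.$$

*(ii) If $b_\star\le t$, every estimator satisfies*
$$\sup_{\Pi\in\mathcal C_\star}\Delta_N(\hat p,\Pi)\ge t^{-C}\rho_N.$$

*Consequently, as $N\to\infty$, the minimax regret over $\mathcal C_\star$ is $o(\rho_N)$ if and only if $b_\star\to\infty$.*

The thresholds do not rely on complete observation.

**Theorem 3.2.** *Suppose that the training subpopulations are sampled, with all $N_i\ge N$.*

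*(i) If each class is restricted to populations satisfying (A4) and the cosine spaces are used, both parts of Theorem 3.1 hold.*

*(ii) Without (A4), suppose that $\Pi\in\mathcal C_\star$ and that the pilot estimates satisfy $E\|\check f_i-f_i\|_2^2\le\omega^2$. Under the conditions on $t$, $N$ and $b_\star$ in Theorem 3.1(i),*
$$\Delta_N(\hat p,\Pi)\le t^{-c}\rho_N+C\omega^2.$$

The oracle risk is $O(\rho_N)$ throughout $\mathcal C_{\rm all}$. In the two smaller classes it has exactly this order when $\lambda_k\asymp k^{-r}$, which gives a multiplicative statement. Both corollaries concern completely observed training densities.

**Corollary 3.1.** *Let $\Pi\in\mathcal C_\star$ with $\star\in\{\rm ind,lc\}$, and suppose that $\inf_kk^r\lambda_k>0$. If $b_\star\to\infty$, the proposed estimator satisfies*
$$\frac{\sum_{j<N}R_j}{\sum_{j<N}R_j^*}\to1.$$

For log-concave populations, the risk need not be averaged over sample sizes.

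**Corollary 3.2.** *If $\log n/\log N\to\infty$, there are estimators with*
$$\sup_{\Pi\in\mathcal C_{\rm lc}}(R_N-R_N^*)=o(\rho_N).$$
*For no fixed $A>0$ do such estimators exist with $n=\lceil N^A\rceil$.*

The log-concave upper bounds rest on the next result. Write $W_2$ for the quadratic Wasserstein distance. A law is isotropic if it has mean zero and identity covariance.

**Theorem 3.3.** *There is a universal constant $C$ with the following property. Let $\nu$ be a compactly supported isotropic log-concave law on $\mathbb R^q$, let $k\ge1$, and let $G$ be standard Gaussian in $\mathbb R^{kq}$. Then some polynomial map $T:\mathbb R^{kq}\to\mathbb R^q$ of degree at most $k$ satisfies*
$$\frac1qW_2^2\{\nu,\operatorname{law}T(G)\}\le C\,\frac{\log^2(ek)}{\sqrt k}.$$

These results have three limitations. The estimator uses $(r,M)$ and is not computationally efficient. The exponents $c$ and $C$ in Theorem 3.1 do not match. Training subpopulations with fewer than $N$ observations are not treated.

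## S1 Notation and Some Lemmas

Constants $c,C>0$ depend only on $(r,M)$ unless a subscript indicates otherwise, and they may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $P_H$ for orthogonal projection on $H$, and $P_\Pi=\int p_f^{\otimes N}d\Pi(f)$. A ball of radius $\sigma\ge\delta$ in $\mathbb R^J$ has a $\delta$-net of at most $(3\sigma/\delta)^J$ points.

Taylor expansion of the log-normalizer gives
$$D(p_g\|p_{g'})=\int_0^1(1-s)\operatorname{var}_{p_{g+s(g'-g)}}(g-g')\,ds.$$
Hence, if $\|g\|_\infty,\|g'\|_\infty\le2M$,
$$c\Big\|g-g'-\int(g-g')\Big\|_2^2\le D(p_g\|p_{g'})\le C\|g-g'\|_2^2.\tag{S1.1}$$

Any estimators $\hat p_0,\dots,\hat p_{N-1}$ are the successive conditional densities of a joint density $\hat Q$. We have $R_j-R_j^*=E\,D(p_j^*\|\hat p_j)\ge0$, so the chain rule gives
$$N\Delta_N(\hat p,\Pi)=E\,D(P_\Pi\|\hat Q).\tag{S1.2}$$

**Lemma S1.1** (Yang and Barron 1999). *Conditionally on the first part of the training data, the proposed estimator satisfies, for every candidate $\Lambda$,*
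$$E\,D(P_\Pi\|\hat Q)\le D(P_\Pi\|P_\Lambda)+\frac{\log(1/w_\Lambda)}{n_2+1}.$$

*Proof.* By the chain rule,
$$\sum_{i=0}^{n_2}E\,D(P_\Pi\|Q_i)=D\Big(P_\Pi^{\otimes(n_2+1)}\,\Big\|\,\sum_{\Lambda'}w_{\Lambda'}P_{\Lambda'}^{\otimes(n_2+1)}\Big).$$
Keep only the term $\Lambda'=\Lambda$ in the mixture, and apply convexity of $D$ to the average of the $Q_i$. ∎

For a random vector $y$ and a law $\Lambda$, define
$$\operatorname{cost}(y,\Lambda)=\inf_{y'}\big\{D(\operatorname{law}y'\,\|\,\Lambda)+E|y-y'|^2\big\},$$
where $y'$ ranges over random vectors coupled with $y$.

**Lemma S1.2.** *Under (A1), for a fixed subspace $H$ and $y=N^{1/2}P_Hf$,*
$$D(P_\Pi\|P_\Lambda)\le C\big\{\operatorname{cost}(y,\Lambda)+N\,E\|f-P_Hf\|_2^2\big\}.$$

*Proof.* Take any coupling, and draw $X^N$ from $p_f$ conditionally independently of $y'$. Compare the law of $(y',X^N)$ with the law under which $y'\sim\Lambda$ and $X^N\sim p_{[y']}^{\otimes N}$. Data processing, the chain rule, and convexity give
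$$D(P_\Pi\|P_\Lambda)\le D(\operatorname{law}y'\|\Lambda)+N\,E\,D(p_f\|p_{[y']}).$$
Clipping does not increase the distance to $f$, so
$$N\|f-[y']\|_2^2\le N\|f-P_Hf\|_2^2+|y-y'|^2.$$
Now apply (S1.1). ∎

## S2 Approximation of Log-concave Laws

Let $Z\sim\nu$ be as in Theorem 3.3. Let $W$ be an independent standard Brownian motion, and put $\theta_s=sZ+W_s$. Given $\theta_s=\theta$, the law of $Z$ is proportional to
$$\exp(\langle\theta,z\rangle-s|z|^2/2)\,d\nu(z).$$
Let $a(s,\theta)$ and $A(s,\theta)$ be its mean and covariance, and write $a_s=a(s,\theta_s)$ and $A_s=A(s,\theta_s)$.

We use three known facts; see Klartag and Lehec (2025).

1. We have $\nabla_\theta a=A$, and $0\preceq A(s,\theta)\preceq s^{-1}I$ by the Brascamp–Lieb inequality.
2. The process $B_s=\theta_s-\int_0^sa_u\,du$ is a standard Brownian motion, $a_0=0$, and $da_s=A_s\,dB_s$.
3. (Guan 2024.) For a universal constant $C$, $E\operatorname{tr}A_s^2\le Cq$ for all $s>0$.

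The last two facts give
$$E|a_s-a_u|^2\le Cq(s-u),\qquad0\le u\le s.\tag{S2.1}$$

*Proof of Theorem 3.3.* Put $h=k^{-1/2}$ and $G_i=h^{-1/2}(B_{ih}-B_{(i-1)h})$. Then $G=(G_1,\dots,G_k)$ is standard Gaussian. Define
$$x_1=h^{1/2}G_1,\qquad x_{i+1}=x_i+h\,a(ih,x_i)+h^{1/2}G_{i+1},\qquad F(G)=\frac{x_k}{kh}.$$
By the first fact, the map $x\mapsto x+h\,a(ih,x)$ is $(i+1)/i$-Lipschitz.

We first show that $F(G)$ is close to $Z$. The sequence $\theta_{ih}$ obeys the same recursion as $x_i$, with the additional term
$$\int_{ih}^{(i+1)h}(a_s-a_{ih})\,ds,\qquad i\ge0.$$
By (S2.1), this term has $L^2$ norm at most $Ch(qh)^{1/2}$. Let $u_i=(ih)^{-1}(E|x_i-\theta_{ih}|^2)^{1/2}$ and $u_0=0$. The normalization cancels the Lipschitz factor, so
$$u_{i+1}\le u_i+\frac{C(qh)^{1/2}}{i+1}.$$
Thus $u_k\le C(qh)^{1/2}\log(ek)$. Also $E|\theta_{kh}/(kh)-Z|^2=q/(kh)$. Therefore
$$E|F(G)-Z|^2\le Cq\Big\{h\log^2(ek)+\frac1{kh}\Big\}.\tag{S2.2}$$

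We next show that $F$ is close to a polynomial. As a function of $G_i$, it has Lipschitz constant at most
$$h^{1/2}\cdot\frac ki\cdot\frac1{kh}=\frac1{ih^{1/2}}.$$
By Cauchy–Schwarz, $F$ is $(2/h)^{1/2}$-Lipschitz on $\mathbb R^{kq}$. Its Jacobian has $q$ rows, so $\|\nabla F\|_{\rm HS}^2\le2q/h$.

Let $F=\sum_{l\ge0}F_l$ be the Hermite expansion by degree, and take $T=\sum_{l\le k}F_l$. Since $\sum_ll\,E|F_l(G)|^2=E\|\nabla F(G)\|_{\rm HS}^2$,
$$E|F(G)-T(G)|^2\le\frac{2q}{hk}.$$
Combining this with (S2.2) proves the theorem. ∎

## S3 Upper Bounds

### S3.1 Projection Error

**Lemma S3.1.** *Let $H$ be the $J$-dimensional FPCA space, and suppose that $E\|\check f_i-f_i\|_2^2\le\omega^2$. Under (A1), an independent $f\sim\Pi$ satisfies*
$$E\|f-P_Hf\|_2^2\le C\{J^{1-r}+\omega^2+(J/n_1)^{1/2}\}.$$
*If (A2) also holds and $n_1\ge CJ$, the last term may be omitted.*

*Proof.* Let $g$ and $g_i$ be the expansions (2.1) of $f$ and $f_i$, truncated after $J-1$ terms. Then $E\|f-g\|_2^2\le CJ^{1-r}$. Write $P^\perp=I-P_H$.

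Sample FPCA gives the best-fitting affine space of dimension $J-1$. Hence
$$\sum_i\|P^\perp\check f_i\|_2^2\le\sum_i\|\check f_i-g_i\|_2^2.$$
The triangle inequality now gives
$$E\,\frac1{n_1}\sum_i\big(\|P^\perp f_i\|_2^2+\|P^\perp g_i\|_2^2\big)\le C(J^{1-r}+\omega^2).\tag{S3.1}$$

Let $S=E(f\otimes f)$ and $\tilde S=n_1^{-1}\sum_if_i\otimes f_i$. Since $E\operatorname{tr}(S-\tilde S)=0$,
$$E\operatorname{tr}\{P^\perp(S-\tilde S)\}\le J^{1/2}E\|S-\tilde S\|_{\rm HS}\le M^2(J/n_1)^{1/2}.$$
Together with (S3.1), this proves the first claim.

Under (A2), the vector $u=(1,z_1,\dots,z_{J-1})$ satisfies $Euu^T=I$ and $E\langle v,u\rangle^4\le C|v|^4$. For such vectors, Theorem 1.1 of Oliveira (2016) states that if $n_1\ge CJ$, then
$$n_1^{-1}\sum_iu_iu_i^T\succeq I/2$$
with probability at least $1-2e^{-J}$. Since $g$ is linear in $u$, on this event
$$E(\|P^\perp g\|_2^2\mid\text{training data})\le\frac2{n_1}\sum_i\|P^\perp g_i\|_2^2.$$
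Use (S3.1) on the event, and $\|P^\perp f\|_2\le M$ on its complement. ∎

### S3.2 Candidate Priors

**Proposition S3.1.** *Let $0<\varepsilon\le1/2$ and $J=\lceil d/\varepsilon\rceil$. For each class $\mathcal C_\star$ there is a finite set $\mathcal L_\star$ of laws on $\mathbb R^J$, depending only on $(N,\varepsilon,r,M)$, such that the following holds for $N\ge N_0(\varepsilon,r,M)$. For every $J$-dimensional subspace $H$ and every $\Pi\in\mathcal C_\star$,*
$$\min_{\Lambda\in\mathcal L_\star}\operatorname{cost}(N^{1/2}P_Hf,\Lambda)\le C\varepsilon d.$$
*Moreover,*
$$\log|\mathcal L_{\rm ind}|\le\varepsilon^{-C}d^2,\qquad\log|\mathcal L_{\rm lc}|\le N^{\varepsilon^{-C}},\qquad\log|\mathcal L_{\rm all}|\le\exp(\varepsilon^{-C}d).$$

*Proof.* For $N<N_0$ take any single law. Otherwise put
$$y=N^{1/2}P_Hf,\qquad\sigma_k=(MNk^{-r})^{1/2},\qquad K=\lceil\varepsilon^2d\rceil,\qquad\sigma=\sigma_K.$$
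Then $1\le\sigma\le M^{1/2}\varepsilon^{-r}$. Decompose
$$y=m+\sum_{k\le K}z_kv_k+w,\qquad w=\sum_{k>K}z_kv_k,$$
where $m=Ey$, $|v_k|\le\sigma_k$, and the $z_k$ are centered and uncorrelated with variance at most one.

For $\mathcal C_{\rm ind}$, use the scores in (2.1) and $v_k=(N\lambda_k)^{1/2}P_H\varphi_k$. For the other classes, use the principal components of $y$ itself, setting the terms beyond its rank to zero. The bound on $|v_k|$ then follows from the min–max principle.

*Step 1: leading components.* These are few enough to be given a fixed prior. Choose $m'$ within distance one of $m$, from a fixed net of the ball of radius $MN^{1/2}$. For $k\le K$, choose $v_k'$ within distance one of $v_k$, from a fixed net of the ball of radius $\sigma_k$. We have
$$\sum_{k\le K}\{\log(3\sigma_k)+2\}\le CK\log(ed/K)\le C\varepsilon d.\tag{S3.2}$$
So the logarithm of the number of choices is at most $CJd$.

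Round each $z_k$, independently and without bias, to a neighboring point $z_k'$ of $\sigma_k^{-1}\mathbb Z$. The scores are uncorrelated and the rounding errors are conditionally centered. Hence
$$E\Big|\sum_{k\le K}(z_kv_k-z_k'v_k')\Big|^2\le2K.$$

Let $\kappa$ be the probability mass function on the product grid that is proportional to $\exp(-\sum_k|x_k|)$. Its normalizer is at most $\prod_k3\sigma_k$, and $E|z_k'|\le2$. By (S3.2), $E\{-\log\kappa(z')\}\le C\varepsilon d$.

Since $z'$ is discrete, any $w'$ coupled with $w$ and any law $\Gamma$ satisfy
$$D\{\operatorname{law}(z',w')\,\|\,\kappa\otimes\Gamma\}\le D(\operatorname{law}w'\|\Gamma)+E\{-\log\kappa(z')\}.$$
Let $\Lambda$ be the image of $\kappa\otimes\Gamma$ under $(x,u)\mapsto m'+\sum_{k\le K}x_kv_k'+u$. By data processing,
$$\operatorname{cost}(y,\Lambda)\le C\varepsilon d+C\operatorname{cost}(w,\Gamma).$$
It remains to list laws $\Gamma$, one of which has $\operatorname{cost}(w,\Gamma)\le C\varepsilon d$.

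*Step 2: independent scores.* Dropping the terms with $k>J$ gives mean squared error at most $CNJ^{1-r}\le C\varepsilon d$. For $K<k\le J$, replace $v_k$ by a point $v_k'$ of an $\varepsilon$-net of the ball of radius $\sigma$.

The standardized laws on $\mathbb R$ with fourth moment at most $M$ form a compact set in $W_2$. Fix a finite $(\varepsilon/\sigma)$-net of this set. Couple each $z_k$ with a variable $z_k'$ whose law is in the net, so that $E(z_k-z_k')^2\le(\varepsilon/\sigma)^2$ and the pairs are independent. Then
$$E\Big|\sum_{K<k\le J}(z_kv_k-z_k'v_k')\Big|^2\le4J\varepsilon^2\le C\varepsilon d.$$
Take $\Gamma$ to be the law of $\sum z_k'v_k'$. The logarithm of the number of these laws is at most $J^2\log(3\sigma/\varepsilon)+C_\varepsilon J$.

*Step 3: log-concave populations.* Here either $w=0$, or $w=VZ$ with $\|V\|\le\sigma$ and $Z$ compactly supported, isotropic and log-concave in dimension at most $J$. Apply Theorem 3.3 with $k=\lceil\varepsilon^{-8(r+1)}\rceil$. It gives a polynomial map $T:\mathbb R^{kJ}\to\mathbb R^J$ of degree at most $k$ with
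$$W_2^2\{\operatorname{law}w,\operatorname{law}T(G)\}\le C\sigma^2Jk^{-1/4}\le C\varepsilon d.$$
In particular, $E|T(G)|^2\le C\sigma^2J$.

With the Gaussian $L^2$ norm, these polynomial maps form a Euclidean space of dimension
$$J\binom{kJ+k}{k}\le J\{e(J+1)\}^k.$$
Take a $1$-net of the ball of radius $C\sigma J^{1/2}$ in this space, and let $\Gamma$ range over the corresponding laws. Since $J\le2N^{1/r}/\varepsilon$ and $r>2$, the logarithm of their number is at most $N^k$ for large $N$.

*Step 4: arbitrary populations.* Round $w$ to the nearest $w'\in\varepsilon\mathbb Z^J$, with squared error at most $J\varepsilon^2$. Let $\kappa'$ be the mass function on this lattice proportional to $e^{-\|x\|_1}$. Then
$$-\log\kappa'(w')\le J\log(3/\varepsilon)+J^{1/2}|w'|.$$
As $E|w|^2\le\sigma^2J$, it follows that $E\log^2\kappa'(w')\le\varepsilon^{-C}d^2$.

Let $S=\{x:\kappa'(x)\ge e^{-Ad}\}$, so that $|S|\le e^{Ad}$. With $A$ a sufficiently large power of $1/\varepsilon$,
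$$E\{-\log\kappa'(w');\,w'\notin S\}\le\frac{E\log^2\kappa'(w')}{Ad}\le\varepsilon d.$$

There are at most $8^{|S|}$ mass functions on $S$ whose values are multiples of $1/(2|S|)$. Rounding upward shows that one of them, say $\gamma$, satisfies $\gamma(x)\ge P(w'=x)/2$ on $S$. Then $\Gamma=(\gamma+\kappa')/2$ has
$$D(\operatorname{law}w'\|\Gamma)\le\log4+\varepsilon d.$$

In each case, multiplying by the number of choices in Step 1 gives the stated bound. ∎

### S3.3 Proof of the Upper Bounds in Theorems 3.1 and 3.2

Fix a dyadic $\varepsilon$. By (S1.2), Lemmas S1.1 and S1.2, and Proposition S3.1, for large $N$,
$$N\Delta_N\le C\varepsilon d+CN\,E\|f-P_Hf\|_2^2+\frac{2\log(3|\mathcal L_\star|/\varepsilon)}n.$$
Suppose that $b_\star\ge\varepsilon^{-C_1}$, with $C_1$ sufficiently large. Then the last term is at most $C\varepsilon d$.

We also have $n_1\ge CJ$ in the independent case, and $n_1\ge N^3$ in the other two cases. Since $NJ^{1-r}\le\varepsilon d$, Lemma S3.1 bounds the middle term by $C(\varepsilon d+N\omega^2)$. Here $\omega=0$ under complete observation. For the cosine spaces, (A4) gives the bound $C\varepsilon d$ directly.

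Thus $\Delta_N\le C\varepsilon\rho_N+C\omega^2$. Choose the dyadic $\varepsilon$ in $[t^{-1/C_1},2t^{-1/C_1})$ and take $t_0$ large. ∎

## S4 Lower Bounds

Samples can be simulated from completely observed densities, so it suffices to treat complete observation. Every population constructed below satisfies (A4). The argument therefore proves the lower bounds in both theorems.

### S4.1 Reduction to a Packing Problem

Call two laws on the unit ball of $\mathbb R^q$ *$(\delta,\alpha)$-separated* if there are two sets at distance at least $\delta$ that have probability at least $1-e^{-\alpha q}$ under the respective laws.

Fix $\delta,\alpha,\tau\in(0,1]$. Let $q$ be the largest even integer not exceeding $c_0(\delta^2N/\tau)^{1/r}$, where $c_0$ is a small constant. Put $a=(q^{1-r}/\tau)^{1/2}$.

A law $\nu$ on the unit ball defines a population as follows. With probability $\tau$, take
$$f=a\sum_{l\le q}y_le_l,\qquad y\sim\nu,$$
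and otherwise take $f=0$.

Since $r>2$, we have $\|f\|_\infty\le a(2q)^{1/2}\to0$. Also $E\|f\|_2^2\le q^{1-r}$. Hence $\lambda_k\le q^{1-r}/k\le k^{-r}$ for $k\le q$, and the remaining eigenvalues vanish. Thus (A1) and (A4) hold for large $N$.

**Lemma S4.1.** *Let $\{\nu_\theta:\theta\in\Theta\}$ be a finite family of pairwise $(\delta,\alpha)$-separated laws. Suppose that $D(\nu_\theta\|\nu_*)\le Bq$ for some law $\nu_*$ and all $\theta$, and that*
$$\log|\Theta|\ge(2nB+3)q.$$
*Then, for $N\ge N_0(\delta,\alpha,\tau,r)$, every estimator has $N\Delta_N\ge\tau\alpha q/8$ at one of the corresponding populations.*

*Proof.* We first show that one sample locates $y$. Draw $X^N$ from $p_f$ with $f=a\sum y_le_l$, and put
$$\hat y_l=(aN)^{-1}\sum_ie_l(X_i).$$
Since $\|p_f-1-f\|_2\le C\|f\|_\infty\|f\|_2=o(a)$, we have $|E\hat y-y|=o(1)$ uniformly in $y$.

For a unit vector $v$, the variable $\sum_lv_le_l(X_1)$ is bounded by $(2q)^{1/2}$ and has variance at most $2$. As $aq^{1/2}\to0$, Bernstein's inequality gives
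$$P(\langle v,\hat y-E\hat y\rangle>\delta/8)\le\exp(-Na^2\delta^2/320)\le e^{-3q},$$
provided that $c_0$ is small. A union bound over a $1/2$-net of the sphere with $5^q$ points yields
$$P(|\hat y-y|\ge\delta/2)\le e^{-q}.$$

Let $P_\theta'$ be the law of $X^N$ when $y\sim\nu_\theta$. By separation, any two of these laws admit a test with both errors at most $2e^{-\alpha q}$. Any $L=\lfloor e^{\alpha q/2}\rfloor$ of them can therefore be told apart with error at most $2Le^{-\alpha q}=o(1)$. By Fano's inequality, their average divergence from any fixed $Q$ exceeds $\alpha q/3$. So fewer than $L$ indices satisfy $D(P_\theta'\|Q)\le\alpha q/3$.

The sample law $P_\theta$ of the full population is a two-component mixture that gives weight $\tau$ to $P_\theta'$. The mixture label has entropy at most $\log2$, so
$$D(P_\theta\|Q)\ge\tau D(P_\theta'\|Q)-\log2.$$
For large $N$, the set $\Theta(Q)=\{\theta:D(P_\theta\|Q)\le\tau\alpha q/4\}$ thus has fewer than $e^q$ elements, whatever $Q$ is.

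Now take $\theta$ uniform on $\Theta$. Its mutual information with the training data is at most $nBq$. Fano's inequality for lists gives
$$P\{\theta\in\Theta(\hat Q)\}\le\frac{nBq+\log2}{\log|\Theta|-q}\le\frac12.$$
The conclusion follows from (S1.2). ∎

### S4.2 Log-concave Populations

We perturb a strongly log-concave law by the Hamiltonian of the spherical spin glass of Crisanti and Sommers (1992). The perturbation is weak enough to preserve log-concavity.

**Lemma S4.2.** *Let $k\ge2$ be even and $\beta=k^{-5/2}/8$. For $q\ge q_0(k)$, there are at least $\exp(q^{k/2})$ log-concave laws on the unit ball of $\mathbb R^q$ that are pairwise $(\beta^2/40,c\beta^4)$-separated. Each has divergence at most $q$ from one common law.*

*Proof.* For a tensor $\theta\in(\mathbb R^q)^{\otimes k}$, put
$$h_\theta(y)=\beta q^{-1/2}\langle\theta,y^{\otimes k}\rangle,\qquad d\nu_\theta(y)\propto\exp\{qh_\theta(y)-q|y|^2/4\}\,1_{|y|\le1}\,dy.$$
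Call $\theta$ *good* if
$$\sup_{|y|\le1}|h_\theta(y)|\le\frac1{4k^2}\qquad\text{and}\qquad\int h_\theta\,d\nu_\theta\ge\frac{\beta^2}{10}.$$

*Step 1: a standard Gaussian tensor is good with probability at least $1/7$.* For unit vectors $u,v$,
$$E\langle\theta,u^{\otimes k}-v^{\otimes k}\rangle^2=2(1-\langle u,v\rangle^k)\le k|u-v|^2.$$
The Sudakov–Fernique inequality and Gaussian concentration give $\sup_{|u|=1}|\langle\theta,u^{\otimes k}\rangle|\le2(kq)^{1/2}$ with probability $1-o(1)$. This is the first condition.

For the second condition, let $u,u'$ be independent and uniform on the sphere, and put $Z(s)=E_u\exp\{sqh_\theta(u)\}$. Then $EZ(1/2)=e^{\beta^2q/8}$, and
$$\frac{EZ(1/2)^2}{\{EZ(1/2)\}^2}=E\exp(\beta^2q\langle u,u'\rangle^k/4)\le E\exp(qu_1^2/4)\le\sqrt2.$$
The last step follows from Jensen's inequality, on writing a standard Gaussian vector as its length times $u$. By the Paley–Zygmund inequality, $Z(1/2)\ge e^{\beta^2q/8}/2$ with probability at least $1/6$.

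On that event, for large $q$, we have $Z(s)\ge Z(1/2)^{2s}\ge Z(1/2)$ for all $s\ge1/2$. Under $\nu_0$, the radius has density proportional to $x^{q-1}e^{-qx^2/4}$ on $[0,1]$, so it tends to one in probability. Hence
$$\int e^{qh_\theta}d\nu_0=\int Z(|y|^k)\,d\nu_0(y)\ge\tfrac14e^{\beta^2q/8}.$$
The second condition now follows from
$$q\int h_\theta\,d\nu_\theta=D(\nu_\theta\|\nu_0)+\log\int e^{qh_\theta}d\nu_0.$$

*Step 2: properties of good tensors.* On a Hilbert space, a symmetric multilinear form has the same norm as its homogeneous polynomial (Banach 1938). For good $\theta$, this gives $|\nabla h_\theta|\le1$ and $\|\nabla^2h_\theta\|\le1/4$ on the unit ball.

Thus $\nu_\theta$ is log-concave, with a potential whose Hessian is at least $(q/4)I$. Every $1$-Lipschitz function $F$ consequently satisfies (Ledoux 2001)
$$\nu_\theta\Big(F-\int F\,d\nu_\theta>x\Big)\le e^{-qx^2/8}.\tag{S4.1}$$
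Also $D(\nu_\theta\|\nu_0)\le2q\sup|h_\theta|\le q$.

Since $k$ is even, $\nu_\theta$ is symmetric. Let $m_\theta=\int y^{\otimes k}d\nu_\theta$. For independent $y,y'\sim\nu_\theta$, applying (S4.1) conditionally on $y'$ gives
$$|m_\theta|^2=E\langle y,y'\rangle^k\le C_kq^{-k/2}.$$

*Step 3: selection.* Fix a good $\theta'$, and let $\theta$ be standard Gaussian. Then $\int h_\theta\,d\nu_{\theta'}$ is centered normal with variance $\beta^2|m_{\theta'}|^2/q$. It exceeds $\beta^2/20$ with probability at most $\exp(-c_kq^{1+k/2})$.

By Step 1 and a union bound, we can choose good tensors $\theta_1,\theta_2,\dots$ successively, at least $\exp(q^{k/2})$ of them, so that
$$\int h_{\theta_j}\,d\nu_{\theta_i}\le\beta^2/20\qquad(i<j).$$
The means of the $1$-Lipschitz function $h_{\theta_j}$ under $\nu_{\theta_i}$ and $\nu_{\theta_j}$ then differ by at least $\beta^2/20$. Applying (S4.1) with $x=\beta^2/80$ gives the separation. ∎

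*Proof of Theorem 3.1(ii) for $\mathcal C_{\rm lc}$.* Suppose that $n\le N^t=d^{rt}$. Take $\tau=1$, $k=2\lceil rt+2\rceil$, and the laws of Lemma S4.2. Here $q\ge c\beta^{4/r}d$, so $q^{k/2}\ge(2n+3)q$ for large $N$. Lemma S4.1 gives
$$N\Delta_N\ge c\beta^{4+4/r}d\ge t^{-C}d.\qquad∎$$

### S4.3 Independent Scores

Fix $0<\eta\le1/2$. Let $\xi_1,\dots,\xi_q$ be independent, with $\xi_l$ uniform on $[-s_l,s_l]$. Take $s_l=1$ for $l\le q/2$ and $s_l=1/2$ otherwise. For $U\in SO(q/2)$, let $\nu_U$ be the law of $y=q^{-1/2}O_U\xi$, where
$$O_U=\begin{pmatrix}\sqrt{1-\eta^2}\,I&-\eta U^T\\ \eta U&\sqrt{1-\eta^2}\,I\end{pmatrix}.$$
This matrix is orthogonal, so the corresponding population with $\tau=1$ satisfies (A2).

By concentration of Haar measure (Ledoux 2001), $P(\operatorname{tr}U>q/4)\le e^{-cq^2}$. Successive selection therefore gives $e^{cq^2}$ matrices with $\operatorname{tr}(U^TU')\le q/4$ for each distinct pair.

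Split $y$ into halves $(y_{(1)},y_{(2)})$. The function $h_U(y)=y_{(2)}^TUy_{(1)}$ is $1$-Lipschitz on the unit ball, and
$$\int h_U\,d\nu_{U'}=\frac{\eta\sqrt{1-\eta^2}}{4q}\operatorname{tr}(U^TU').$$
Its means under $\nu_U$ and $\nu_{U'}$ thus differ by at least $\eta/20$. By the Hanson–Wright inequality (Rudelson and Vershynin 2013), a deviation of $\eta/80$ has probability at most $2e^{-c\eta^2q}$. So the laws are $(\eta/40,c\eta^2)$-separated for large $q$.

It remains to bound the information in a training density. Compare the law of $x=O_U\xi$ with the density
$$\prod_l(2s_l+2\eta)^{-1}\exp\{-(|x_l|-s_l)_+/\eta\}.$$
We have $x_l=\sqrt{1-\eta^2}\,\xi_l+\zeta_l$, where $\zeta_l$ is independent of $\xi_l$ and $E\zeta_l^2\le\eta^2$. Since $s_l-|\xi_l|$ is uniform on $[0,s_l]$,
$$E(|x_l|-s_l)_+\le\frac{E\zeta_l^2}{2s_l}\le\eta^2.$$
The divergence is therefore at most $\sum_l\{\log(1+\eta/s_l)+\eta\}\le3\eta q$.

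*Proof of Theorem 3.1(ii) for $\mathcal C_{\rm ind}$.* Suppose that $n\le td$. Here $q\ge c\eta^{2/r}d$ and $B=3\eta$. The condition $cq^2\ge(6n\eta+3)q$ of Lemma S4.1 holds for large $N$ if $\eta=(c'/t)^{r/(r-2)}$ with $c'$ small. Hence
$$N\Delta_N\ge c\eta^{2+2/r}d\ge t^{-C}d.\qquad∎$$

### S4.4 Arbitrary Populations

*Proof of Theorem 3.1(ii) for $\mathcal C_{\rm all}$.* The unit ball contains $2^q$ points at mutual distance at least $1/2$. Choose a prime $L\in[2^{q/2-1},2^{q/2}]$, and label $L^2$ of these points by $\mathbb F_L^2$. For each polynomial over $\mathbb F_L$ of degree less than $L^{1/2}$, take the uniform law on its graph.

Two distinct graphs share fewer than $L^{1/2}$ points. For large $q$, these laws are therefore $(1/2,1/10)$-separated, and the logarithm of their number is at least $e^{q/10}$. Each has divergence $\log L\le q$ from the uniform law on $\mathbb F_L^2$.

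Suppose that $\log n\le td$. Take $\tau=(c'/t)^r$, with $c'$ small enough that $q\ge20td$. Lemma S4.1 applies for large $N$ and gives
$$N\Delta_N\ge c\tau q\ge t^{-C}d.\qquad∎$$

## S5 Behavior of the Oracle Risk

Write $I$ for mutual information. Then $R_j^*=I(f_0;X_{j+1}\mid X^j)$. The chain rule gives
$$\sum_{j<N}R_j^*=I(f_0;X^N),\qquad R_j^*-R_{j+1}^*=I(X_{j+1};X_{j+2}\mid X^j)\ge0.\tag{S5.1}$$

**Lemma S5.1.** *Assume (A1).*

*(i) $I(f_0;X^N)\le Cd$ and $R_N^*\le C\rho_N$.*

*(ii) If (A2) or (A3) holds, then $R_N^*\ge c\,(\inf_kk^r\lambda_k)\,\rho_N$.*

*(iii) Under (A3), $R_j^*-R_{j+1}^*\le CR_j^*/j$ for $j\ge1$.*

*Proof.* (i) Round the first $K=\lfloor d\rfloor$ scores in (2.1) as in Step 1 of Proposition S3.1. Put $f'=\mu+\sum_{k\le K}\lambda_k^{1/2}z_k'\varphi_k$. The first inequality in (S3.2) shows that $z'$ has entropy at most $Cd$. Also $N\,E\|f_0-f'\|_2^2\le Cd$. Clipping $f'$ and using (S1.1), we obtain
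$$I(f_0;X^N)\le I(z';X^N)+I(f_0;X^N\mid z')\le Cd.$$
The bound on $R_N^*$ follows from monotonicity.

(ii) We may assume that all eigenvalues are positive. Let $Z$ consist of the first $q=\lceil Ad\rceil$ scores of $f_0$, where $A$ is chosen below. Form $\theta_s$ as in Section S2, with noise independent of $(f_0,X^N)$.

Inequality (S2.1) holds under (A3). It also holds under (A2), because $A_s$ is then diagonal and $E\operatorname{tr}A_s^2\le\sum_{k\le q}Ez_k^4\le Mq$. The identity of Guo, Shamai, and Verdú (2005) gives
$$I(Z;\theta_s)=\frac12\int_0^s(q-E|a_u|^2)\,du\ge\frac{3sq}8$$
for a small constant $s$. On the other hand, part (i) and the Gaussian channel capacity bound give
$$I(Z;\theta_s)\le I(Z;X^N)+I(Z;\theta_s\mid X^N)\le Cd+\frac s2E|Z-E(Z\mid X^N)|^2.$$
For a large constant $A$, the last expectation is therefore at least $q/2$. Every estimator of $f_0$ based on $X^N$ thus has mean squared error at least $\lambda_qq/2$. Apply this to the centered logarithm of $p_N^*$, and use (S1.1).

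(iii) Fix $X^j$ and a bounded function $\chi$. The function
$$s\mapsto\int\exp\Big\{\sum_{i\le j}f(X_i)-j\log\int e^{f+s\chi}\Big\}\,d\Pi(f)$$
is log-concave by the theorem of Prékopa (1973), since its integrand is jointly log-concave in $(f,s)$. To apply the theorem in finite dimension, replace $f$ by its averages over dyadic intervals. Bounded convergence then gives the claim for almost every $X^j$.

Differentiating its logarithm twice at zero yields
$$\operatorname{var}\Big(\int\chi p_{f_0}\,\Big|\,X^j\Big)\le\frac1jE(\operatorname{var}_{p_{f_0}}\chi\mid X^j)\le\frac1j\int\chi^2p_j^*.$$
So the conditional covariance operator $\Sigma$ of $p_{f_0}/(p_j^*)^{1/2}$ has norm at most $1/j$.

The trace of $\Sigma$ is the conditional mean of the chi-square divergence of $p_{f_0}$ from $p_j^*$. Both densities lie in $[e^{-2M},e^{2M}]$, so $E\operatorname{tr}\Sigma\le CR_j^*$. Bounding the last mutual information in (S5.1) by the corresponding chi-square divergence gives
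$$R_j^*-R_{j+1}^*\le E\operatorname{tr}\Sigma^2\le CR_j^*/j.\qquad∎$$

*Proof of Corollary 3.1.* By monotonicity and Lemma S5.1(ii), $N^{-1}\sum_{j<N}R_j^*$ is at least a positive multiple of $\rho_N$. By Theorem 3.1(i), $\Delta_N=o(\rho_N)$. ∎

*Proof of Corollary 3.2.* By Theorem 3.1(i), there is a positive sequence $\gamma_N\to0$ such that $\sup_{\mathcal C_{\rm lc}}\Delta_N\le\gamma_N^2\rho_N$. Put $h=\lceil\gamma_NN\rceil$, and average the proposed estimators $\hat p_j$ over $N-h\le j<N$. By convexity and Lemma S5.1(i) and (iii), the risk of this average is at most
$$R_{N-h}^*+\frac{N\Delta_N}h\le R_N^*+C\frac hN\rho_N+\gamma_N\rho_N.$$
This proves the first claim.

For the second claim, suppose that $\lceil j^A\rceil$ training densities gave excess risk $o(\rho_j)$ at sample size $j$, uniformly over $\mathcal C_{\rm lc}$. Given $\lceil N^A\rceil$ training densities, use these estimators for all $j<N$, with the uniform density for finitely many small $j$. The average regret would be $o(\rho_N)$, contradicting Theorem 3.1(ii). ∎
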